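# Staged Learning on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Langford's Staged Learning model, examples are grouped into tasks, tasks into groups, and so on. The learner chooses one member of a nested family of hypothesis spaces. We determine the minimax excess population error of this choice for every data tree of every depth, in the worst case over finite families with given capacities, up to a factor in the capacities that is polynomial in the depth and the logarithm of the sample size. The effective sample size is the number of leaves $U$ of the *smallest tree that does not embed in the data tree*, after expansion by the capacities. The rate is $U^{-1/2}$ in the agnostic case and $1/U$ in the realizable case. Two consequences hold for agnostic learning at fixed depth and capacities. Trees with the same task sizes, group sizes and regular subtrees can have polynomially different rates. On a random tree of depth $D$ with $N$ leaves and power-law branching of tail exponent $\alpha$, the rate is $N^{-\frac12\min(\alpha,1/\alpha)^{D-1}+o(1)}$.

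## 1. Introduction

In Baxter's model of learning to learn [3], data from many tasks are used to choose a hypothesis space for tasks not yet seen. Langford's Staged Learning model [10] iterates this construction to any depth. Langford proved upper bounds for regular trees, in which all nodes at a level have equally many children. He left open how to bound the number of tasks from below, and how to adapt to unequal sample sizes.

Both are parts of one question: how much can be learned from a given hierarchy? For a single task, the number of examples divided by the capacity gives the answer. This paper finds the corresponding quantity for an arbitrary tree.

### 1.1. An example: Speech recognition.

A speech corpus consists of languages, speakers of each language, and utterances of each speaker. We want a front end that will work well once a second stage is fitted to a new language and a third to a new speaker. Some languages have many speakers with a few utterances each. Others have a few speakers recorded at length.

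One might hope that the two kinds of language compensate for each other. In the worst case they do not. Many short recordings and a few long ones must occur together, inside the same language.

### 1.2. Main results.

Let $T$ have depth $D$ and $N$ leaves, and let each choice at level $d$ have at most $2^{v_d}$ options. Write $\mathcal M_\nu(T,v)$ for the minimax excess error when the best choice has error at most $\nu$. The *width* $U_v(T)$ is the least number of leaves in a tree that fails to embed in $T$ once each child of each level-$d$ node is repeated $v_d$ times. Section 2 gives the formal definitions. Put
$$g_\nu(n)=\max\{\sqrt{\nu/n},\,1/n\},\qquad L=\Theta(D+\log N).$$

We prove the following.

1. For every $T$, $v$ and $\nu\in[0,1]$,
$$\mathcal M_\nu(T,v)\le 40\,g_\nu(U_{L^7v}(T)),\qquad \mathcal M_\nu(T,L^7v)\ge \tfrac1{10}\,g_\nu(U_v(T)).$$
2. In the agnostic case, $\mathcal M_1(T,v)=U_v(T)^{-1/2}L^{\pm O(D)}$ for all capacities, including two options per level.
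3. At depth three, the task sizes, group sizes and regular subtrees of $T$ do not determine the exponent of the agnostic rate.
4. For power-law branching at fixed depth $D\ge2$ and fixed capacities, only the Zipf exponent $\alpha=1$ gives the single-task agnostic rate $N^{-1/2+o(1)}$.

A tree containing all small trees of its depth is called *universal*. Such trees have a long history in combinatorics [6], and their ordered version underlies quasi-polynomial algorithms for parity games [4, 9]. Our theorems say that universality is also what makes a hierarchy good for learning.

The lower bounds are worst-case over families of the given capacity. As in [3, 10], the learner must output a member of the family.

### 1.3. Paper organization.

Section 2 defines the model and the width. Sections 3 and 4 prove the upper and lower bounds, and each ends with a comparison to earlier work. Section 5 treats particular hierarchies, and Section 6 discusses open problems. Appendix A lists the notation. Appendix B handles small capacities.

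## 2. Preliminaries

### 2.1. Staged Learning framework.

Following [10], we identify a hypothesis with its loss function. A *level-0 space* is a function $h:Z\to[0,1]$ on examples. A *level-$d$ space* is a nonempty finite set of level-$(d-1)$ spaces. For positive integers $v=(v_1,\dots,v_D)$, a level-$D$ space has *capacity $v$* if every level-$d$ space occurring in it has at most $2^{v_d}$ members.

A *level-0 environment* is an example. A *level-$d$ environment* is a distribution over level-$(d-1)$ environments, so a task is a level-1 environment. We take all distributions to be finitely supported, solely to avoid questions of measurability.

Set $R(h,z)=h(z)$. For a space $H$ and an environment $P$ of level $d\ge1$, and for $G\in H$, define
$$\operatorname{er}(G,P)=\mathbb E_{Q\sim P}\,R(G,Q),\qquad R(H,P)=\min_{G\in H}\operatorname{er}(G,P).$$
At level 2 this is Baxter's error of a hypothesis space. Langford states his bounds for the training loss of the lower-level algorithms on samples of one fixed shape. An irregular tree has no such shape, so we use $\operatorname{er}$. It is the limit of his expected loss for empirical minimization as the lower-level samples grow.

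A *tree of depth $D$* is a finite rooted tree with all leaves at distance $D$ from the root. Leaves have level 0 and the root has level $D$. We write $|T|$ for the number of leaves, and identify a child with its subtree.

To *sample $P$ on $T$*, give the root the environment $P$. Then give each child of a node an independent draw from that node's environment. The learner sees $T$ and the examples at the leaves, and outputs $\hat G\in H$, possibly at random. Define
$$\mathcal M_\nu(T,v)=\sup_{H}\ \inf_{\hat G}\ \sup_{P:\,R(H,P)\le\nu}\ \mathbb E\big[\operatorname{er}(\hat G,P)-R(H,P)\big],$$
where $H$ ranges over level-$D$ spaces of capacity $v$ on any example space. The realizable case is $\nu=0$ and the agnostic case is $\nu=1$.

Throughout, $T$ has depth $D\ge1$ and $N$ leaves, and
$$L=\text{the least power of two that is at least }100(D+\log_2N).$$
There are at most $L/50$ powers of two in $[1,2N]$. We often drop the subscript of $g_\nu$. For $k\ge1$,
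$$\sqrt k\,g(n)\le g(n/k)\le k\,g(n).\tag{1}$$

### 2.2. The width of a tree.

A tree *embeds* in another of the same depth if an injection of its nodes preserves the root and the parent relation.

For positive integers $w=(w_1,\dots,w_D)$, define the *expansion* $S[w]$ recursively. A leaf expands to a leaf. If $S$ has depth $d$ and children $S_1,\dots,S_k$, then the children of $S[w]$ are $w_d$ copies of each $S_i[w]$. The *width* is
$$U_w(T)=\min\{|S|:\ S\text{ has depth }D\text{ and }S[w]\text{ does not embed in }T\}.$$

The proofs use a proxy that is computed in one upward pass. Set $u_w(\text{leaf})=\infty$. For a tree $T'$ of depth $d\ge1$, list the values of its children as $u_{(1)}\ge u_{(2)}\ge\cdots$, continue the list with 1's, and set
$$u_w(T')=\min_{k\ge1}\ k\,u_{(kw_d)}.\tag{2}$$
Then $1\le u_w(T')\le|T'|+1$. A task with $x$ examples has $u_w=\lfloor x/w_1\rfloor+1$.

**Lemma 1.** *Let $T'$ have depth $d\ge1$ and $u_w(T')\le n$, where $n$ is a power of two. Then for some power of two $k\le n$, fewer than $2kw_d$ children of the root have $u_w>n/k$.*

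*Proof.* Let $k'$ attain the minimum in (2). Then $k'\le n$, and fewer than $k'w_d$ children have $u_w>n/k'$. Round $k'$ down to a power of two. □

We call such a $k$ a *bottleneck* of $T'$.

**Lemma 2.**

(a) $u_w(T)\le U_w(T)$.

(b) $U_{L^2w}(T)\le3u_w(T)$.

(c) *$U_w(T)$ is nonincreasing in $w$, and $U_w(T)\le\lambda^DU_{\lambda w}(T)$ for every integer $\lambda\ge1$.*

*Proof.* (a) We show by induction on depth that $|S|<u_w(T')$ implies that $S[w]$ embeds in $T'$. Depth 0 is trivial. Order the children of $S$ so that $|S_1|\ge|S_2|\ge\cdots$. Then
$$k|S_k|\le|S|<k\,u_{(kw_d)}.$$
So the children of $T'$ ranked $(k-1)w_d+1,\dots,kw_d$ exist, and each contains $S_k[w]$.

(b) For each power of two $n\le2N$, we construct a tree $S_d(n)$ whose $L^2w$-expansion embeds in no depth-$d$ tree with $u_w\le n$. For $d=1$, a star with $n$ leaves works. For $d\ge2$, give the root the following children:

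- one copy of $S_{d-1}(n)$;
- $2k/L^2$ copies of $S_{d-1}(n/k)$, for each power of two $k$ with $L^2\le k\le n$.

Suppose $u_w(T')\le n$, and let $k$ be a bottleneck. If $k<L^2$, fewer than $L^2w_d$ children have $u_w>n$, so the expanded copies of $S_{d-1}(n)$ cannot all be placed. Otherwise, the $2kw_d$ expanded copies of $S_{d-1}(n/k)$ cannot all be placed.

Induction gives $|S_d(n)|\le(1+1/L)^dn\le1.5n$. Take $n$ to be the least power of two with $n\ge u_w(T)$. It satisfies $n<2u_w(T)$ and $n\le2N$.

(c) If $w\le w'$, then $S[w]$ embeds in $S[w']$. Also $S[\lambda w]=S'[w]$ for $S'=S[(\lambda,\dots,\lambda)]$, which has $\lambda^D|S|$ leaves. □

## 3. Learning on a Wide Tree

### 3.1. The estimator.

The estimator gets a crude answer from many small children and corrects it using fewer, larger ones. This is multilevel Monte Carlo [5, 7], applied recursively as in [14, 15, 16]. We combine it with the median of means [12], so that the union bound at level $d$ is paid for by the branching at level $d$ alone.

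Put $w=L^5v$. For $n=2^J\ge2$, define a template tree $C_d(n)$. Let $C_0(n)$ be a leaf. For $d\ge1$ the root has $w_dn/2$ children. The $i$th child is $C_{d-1}(2^j)$, where $j$ is the largest integer in $[1,J]$ with $i\le w_dn/2^j$.

Two facts follow by induction on $d$.

- For $n\ge4$, $C_d(n/2)$ embeds in $C_d(n)$. We fix these embeddings.
- $C_d(n)$ embeds in every depth-$d$ tree with $u_w\ge n$. Indeed, (2) with $k=n/2^j$ provides $w_dn/2^j$ children with $u_w\ge2^j$.

We define an estimate $\hat R_n(H)$ from a sample on $C_d(n)$. At level 0, set $\hat R_n(h)=h(z)$. At level $d\ge1$, do the following for each $G\in H$.

1. For $1\le j\le J$ and $i\le w_dn/2^j$, let $X_{ij}$ be $\hat R_{2^j}(G)$, computed on the fixed copy of $C_{d-1}(2^j)$ in child $i$. Put $X_{i0}=0$.
2. For each $j$, split the i.i.d. differences $X_{ij}-X_{i,j-1}$ into $Lv_d$ blocks of size $L^4n/2^j$. Take a median of the block means.
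3. Let $\widehat{\operatorname{er}}(G)$ be the sum of the $J$ medians, clipped to $[0,1]$.

Finally, set $\hat R_n(H)=\min_{G\in H}\widehat{\operatorname{er}}(G)$.

### 3.2. Convergence theorem.

Write $\tau(x)=\sqrt{x+1/N}$ and $\delta=1/(4DN^2)$.

**Lemma 3.** *Let $H$ and $P$ have level $d\le D$, with $H$ of capacity $(v_1,\dots,v_d)$. Let $2\le n\le2N$ be a power of two, and put $\kappa=d/(D\sqrt n)$. With probability at least $1-\delta$,*
$$|\hat R_n(H)-R(H,P)|\le\kappa\,\tau(R(H,P)),\tag{3}$$
*and, if $d\ge1$,*
$$|\widehat{\operatorname{er}}(G)-\operatorname{er}(G,P)|\le\kappa\,\tau(\operatorname{er}(G,P))\quad\text{for all }G\in H.\tag{4}$$

*Proof.* At level 0 the estimate is exact. Let $d\ge1$ and fix $G$. Let $Q$ be the environment of the first child, and put
$$r=R(G,Q),\qquad \mu=\mathbb Er=\operatorname{er}(G,P),\qquad \tau=\tau(\mu),\qquad X_j=X_{1j}.$$
Apply (3) at level $d-1$, conditionally on $Q$. Since $\delta\le2^{-j}\tau^2$,
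$$\mathbb E(X_j-r)^2\le2^{-j}\tau^2+\delta\le2^{1-j}\tau^2.$$
The same bound holds for $j=0$, because $\mathbb Er^2\le\mu$. Hence $\|X_j-X_{j-1}\|_2\le4\tau2^{-j/2}$.

By Chebyshev's inequality, a block mean differs from its expectation by more than $8\tau/(L^2\sqrt n)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-Lv_d/8}$. The probability that this happens for some $G$ and $j$ is at most
$$2^{v_d}Je^{-Lv_d/8}\le2Ne^{-L/8}\le\delta.$$

Otherwise the expectations telescope, and the sum of the medians is within
$$\frac{8J\tau}{L^2\sqrt n}\le\frac{\tau}{2D\sqrt n}$$
of $\mathbb EX_J$. By the inductive hypothesis and Jensen's inequality,
$$|\mathbb EX_J-\mu|\le\frac{(d-1)\tau}{D\sqrt n}+\delta\le\frac{(d-1/2)\tau}{D\sqrt n}.$$
Clipping cannot increase the error, so (4) follows.

For the upper half of (3), apply (4) to an optimal $G$. For the lower half, consider $\psi(x)=\max\{0,x-\kappa\tau(x)\}$. It is convex, nonnegative and zero at $0$, hence nondecreasing. Every $G$ therefore satisfies
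$$\widehat{\operatorname{er}}(G)\ge\psi(\operatorname{er}(G,P))\ge\psi(R(H,P)).\qquad\square$$

**Theorem 1.** *For every tree $T$, capacity $v$ and $\nu\in[0,1]$,*
$$\mathcal M_\nu(T,v)\le40\,g_\nu(U_{L^7v}(T)).$$
*The learner does not need to know $\nu$.*

*Proof.* Let $u=u_{L^5v}(T)$. By Lemma 2(b) and (1), it suffices to prove the bound $13g(u)$. This is trivial if $u=1$.

Otherwise, let $n$ be the largest power of two with $n\le u$. Run the estimator on a copy of $C_D(n)$ in $T$, and output a minimizer $\hat G$ of $\widehat{\operatorname{er}}$. Put $x=\operatorname{er}(\hat G,P)$ and $R=R(H,P)$. When (4) holds,
$$\tau(x)^2-\tau(R)^2=x-R\le n^{-1/2}(\tau(x)+\tau(R)).$$
Thus $\tau(x)\le\tau(R)+n^{-1/2}$. Using $n\le2N$, the expected excess error is at most
$$\frac{2\tau(\nu)}{\sqrt n}+\frac1n+\delta\le2\sqrt{\frac\nu n}+\frac{4.5}n\le6.5\,g(n)\le13\,g(u).\qquad\square$$

### 3.3. Comparison with previous work.

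The bounds of Baxter [3], Langford [10] and Aliakbarpour et al. [1] assume equal sample sizes. Zakerinia and Lampert [17] allow unequal sizes at depth two. They prove PAC-Bayesian upper bounds for a different objective, the risk of a learned algorithm.

Syed and Wang [16], Sun, Wang and Blanchet [15], and Şen, Hu and Kuhn [14] estimate repeatedly nested expectations with nearly $\epsilon^{-2}$ samples at fixed depth, on a tree generated by the algorithm. The telescoping in Section 3.1 comes from this line of work. Theorem 1 applies it to any given tree, with a separate capacity at each level and a fast rate for small $\nu$. The main new step is the converse, which we prove next.

## 4. The Limits of a Narrow Tree

Every node of small width has a bottleneck, but different nodes have different ones. The environment cannot be tailored to a node, because siblings draw from the same distribution. So we must hide information from all narrow trees at once.

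We do this by additive secret sharing. A bit is split into one share for each possible bottleneck. A narrow tree misses at least one share, and so learns almost nothing about the bit.

### 4.1. Codes.

Fix $w$ and $\nu$, and put $\eta_d=(4L)^d2^{-L^2}$. The definition of $L$ gives
$$2\eta_DN\le1/2.\tag{5}$$

Let $H$ be a level-$d$ space. A *code of resolution $n$* for $H$ is a pair $\pi_0,\pi_1$ of distributions over level-$d$ environments with the following property. Draw $P\sim\pi_b$ and sample it on a depth-$d$ tree $T'$ with $u_w(T')\le n$. Then the laws of the sample for $b=0$ and $b=1$ have total variation distance at most $\eta_d|T'|$.

The *base* and *gap* of the code are
$$B=\mathbb E_{P\sim\pi_0}R(H,P),\qquad\Delta=\mathbb E_{P\sim\pi_1}R(H,P)-B.$$
For $0<c\le1$, call $H$ *$c$-hard* if, for each power of two $n\le2N$, it has a code of resolution $n$ with $c\,g(n)\le\Delta\le g(n)$.

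At level 0, take $Z=\{0,1\}$, $h(z)=z$ and $\pi_b=\operatorname{Bernoulli}(b\,g(n))$. The hiding requirement is vacuous, since a leaf has $u_w=\infty$. Thus $h$ is 1-hard, with all bases zero.

The *product* of examples is their tuple. The product of level-$d$ environments is the law of the product of independent draws from them. A sample of a product consists of independent samples of its factors. A space that reads only one coordinate has the same value $R$ as it has on that factor.

### 4.2. Mapping one level to the next.

**Lemma 4.** *Let $H$ be a $c$-hard level-$(d-1)$ space whose codes have bases at most $B$. There is a $c(1-1/L)^2$-hard level-$d$ space $H'$ such that:*

- *it has at most $L^{L^6w_d}$ members, each a copy of $H$ composed with a map on examples;*
- *its codes have bases at most $B+\nu/L$;*
- *in each code, $R(H',P)$ is constant on the support of each $\pi_b$.*

*Proof.* **The space.** Let $\mathbb F$ be the field with $L$ elements, and let $V=\mathbb F^{L^6w_d}$. A new example consists of a tag $\rho\in V$ and a tuple $(z_x)_{x\in\mathbb F}$ of old examples. For $\theta\in V$, put
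$$\phi_\theta(\rho,(z_x)_x)=z_{\langle\rho,\theta\rangle}.$$
Let $G_\theta$ be $H$ with every hypothesis composed with $\phi_\theta$, and let $H'=\{G_\theta:\theta\in V\}$.

**The scales.** Fix a resolution $n$. Its set of scales is
$$K=\{1\}\cup\{k:\ k\text{ is a power of two and }L^4\le k\le n\}.$$
For $k\in K\setminus\{1\}$, define
$$\beta_k=\frac{g(n)}{g(n/k)},\qquad\gamma_k=\min\Big\{1,\frac{L^2}{k\beta_k}\Big\},\qquad p_k=\frac{\beta_k}{\gamma_k}.$$
By (1), $\beta_k\le k^{-1/2}$. Hence
$$p_k=\max\{\beta_k,\,k\beta_k^2/L^2\}\le L^{-2},\qquad p_k\gamma_k^2\le L^2/k.\tag{6}$$
If $\gamma_k<1$, then $\beta_k>1/k$, which forces $g(n)^2=\nu/n$. Since $g(n/k)\ge k/n$, in that case
$$p_k\,g(n/k)=\frac{k\,g(n)^2}{L^2g(n/k)}\le\frac\nu{L^2}.\tag{7}$$
Set $\gamma_1=1$ and $p_1=1-\sum_{k>1}p_k\ge1-1/L$.

**The shares.** Let $m=L^5w_d$. A *key* is a tuple $f=(f_k)_{k\in K}$ of affine functions $\mathbb F^m\to\mathbb F$. Its *secret* is $\sum_kf_k(0)$.

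The keys with secret zero form a vector space of dimension at most $|K|(m+1)\le\dim V$. Fix a linear surjection $\theta\mapsto f^\theta$ from $V$ onto this space. By linearity, there are tags $\rho(k,r)$ such that
$$\langle\rho(k,r),\theta\rangle=f_k^\theta(r)\quad\text{for all }\theta\in V,\ k\in K,\ r\in\mathbb F^m.$$

A key $f$ defines an environment $P_f$, which draws a child as follows.

1. Choose a scale $k$ with probability $p_k$, and choose $r\in\mathbb F^m$ uniformly.
2. With probability $\gamma_k$, put $y=f_k(r)$. Otherwise choose $y\in\mathbb F$ uniformly.
3. Take the code for $H$ of resolution $n/k$. Independently draw $Q_y$ from its $\pi_0$, and $Q_x$ from its $\pi_1$ for each $x\ne y$.
4. Return the product of the $Q_x$, with the tag $\rho(k,r)$ attached to every example.

The new $\pi_b$ is the law of $P_f$ for a uniformly random key with secret $b\in\{0,1\}$.

**Base and gap.** Let $B_k$ and $\Delta_k$ be the base and gap of the code used at scale $k$. On such a child, $G_\theta$ reads coordinate $f_k^\theta(r)$. Therefore
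$$\operatorname{er}(G_\theta,P_f)=B'+\sum_kp_k\gamma_k\Delta_k\Pr_r[f_k^\theta(r)\ne f_k(r)],$$
where
$$B'=\sum_kp_k\big(B_k+(1-\gamma_k)(1-1/L)\Delta_k\big).$$
By (7) and $\Delta_k\le g(n/k)$, we have $B'\le B+\nu/L$.

If the secret is 0, some $\theta$ has $f^\theta=f$, and $R(H',P_f)=B'$.

If the secret is 1, then $f^\theta$ must differ from $f$ at some scale. It can be chosen to differ at any one prescribed scale only, with a different linear part there. Distinct affine functions disagree with probability at least $1-1/L$, with equality when their linear parts differ. So $R(H',P_f)=B'+\Delta'$, where
$$\Delta'=(1-1/L)\min_kp_k\gamma_k\Delta_k.$$
For $k>1$, we have $p_k\gamma_k\Delta_k=\beta_k\Delta_k\ge c\,g(n)$. The term for $k=1$ lies between $(1-1/L)c\,g(n)$ and $g(n)$. The gap is thus in the required range.

**Hiding.** Let $T'$ have depth $d$ and $u_w(T')\le n$. Take a bottleneck from Lemma 1, and replace it by 1 if it is less than $L^4$. This gives a scale $k\in K$.

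Call a child *strong* if its $u_w$ exceeds $n/k$, and *weak* otherwise. The number $t$ of strong children is less than $L^4w_d$ if $k=1$, and less than $2kw_d$ otherwise. By (6), in both cases
$$t\,p_k\gamma_k^2\le L^4w_d.\tag{8}$$

Modify the experiment so that a weak child which chooses scale $k$ draws all its coordinates from $\pi_0$. Conditionally on the key and the choices in steps 1 and 2, all coordinates of all children are independent. The hiding property of the old code therefore shows that, for each $b$, the law of the sample changes by at most $L\eta_{d-1}|T'|$.

The functions $(f_{k'})_{k'\ne k}$ have the same joint law for both values of $b$. Condition on them. Then $f_k(r)=s+\langle a,r\rangle$, where $s$ is determined by $b$ and $a$ is uniform in $\mathbb F^m$.

For each strong child, record $(r,y)$ if it chose scale $k$, and a blank otherwise. The modified sample can be generated from these records and the conditioned functions, without knowing $b$ or $a$. It remains to bound the distance between the laws of the records.

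Use as reference the law in which $y$ is uniform and independent of $r$. Given $a$, the likelihood ratio of one record is
$$\Lambda_a=1+\mathbf 1[\text{not blank}]\,\gamma_k\big(L\,\mathbf 1[y=s+\langle a,r\rangle]-1\big).$$
Under the reference law,
$$\mathbb E\Lambda_a\Lambda_{a'}=1+p_k\gamma_k^2\big(L\Pr_r[\langle a-a',r\rangle=0]-1\big).$$
This equals 1 unless $a=a'$. By (8), the $\chi^2$ divergence of the $t$ records from the reference law is
$$\mathbb E_{a,a'}(\mathbb E\Lambda_a\Lambda_{a'})^t-1\le L^{-m}\exp(Ltp_k\gamma_k^2)\le(e/L)^m\le4^{-L^2}.$$
For either $b$, the records are thus within total variation $2^{-L^2}$ of the same reference law. The original samples are within
$$2L\eta_{d-1}|T'|+2\cdot2^{-L^2}\le\eta_d|T'|$$
of each other. □

### 4.3. Lower bound theorem.

**Theorem 2.** *For every tree $T$, vector $w$ of positive integers and $\nu\in[0,1]$,*
$$\mathcal M_\nu(T,L^7w)\ge\tfrac1{10}\,g_\nu(U_w(T)).$$
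*The bound is witnessed by a space with $\{0,1\}$-valued losses that depends only on $D$, $L$ and $w$.*

*Proof.* Apply Lemma 4 $D$ times, starting from the level-0 space of Section 4.1. The resulting space $H$ is $0.98$-hard, since $(1-1/L)^{2D}\ge0.98$. Its codes have bases at most $D\nu/L\le\nu$.

Let $n$ be the least power of two with $n\ge u_w(T)$. Take the code of resolution $n$, with base $B$ and gap $\Delta$.

On pairs of examples, let $H^*$ be the union of two copies of $H$, one reading each coordinate. This adds one bit at the top level. Since $L^6w_d\log_2L+1\le L^7w_d$, the space $H^*$ has capacity $L^7w$.

Choose one coordinate uniformly to be the good one. Draw its environment from $\pi_0$ and the other independently from $\pi_1$, and let $P$ be the product. Then $R(H^*,P)=B\le\nu$, and every member of the other copy has error at least $B+\Delta$.

By (5), the sample laws for the two choices of good coordinate are within total variation $1/2$. Any learner therefore selects from the wrong copy with probability at least $1/4$. Its expected excess error is at least
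$$\frac\Delta4\ge\frac{0.98}8\,g(u_w(T))\ge\frac1{10}\,g(U_w(T)),$$
by (1) and Lemma 2(a). □

### 4.4. Generalizations.

Theorem 2 concerns capacities of at least $L^7$ bits per level. In the agnostic case this restriction can be removed, at the price of a factor that is polylogarithmic for fixed depth.

**Theorem 3.** *For every tree $T$ and every capacity $v$,*
$$L^{-10D}\,U_v(T)^{-1/2}\le\mathcal M_1(T,v)\le L^{5D}\,U_v(T)^{-1/2}.$$

*Proof.* See Appendix B. □

### 4.5. Comparison.

#### 4.5.1. Comparison with previous work.

At depth two with equal sample sizes, Baxter [3] bounds the number of examples per task from below. Lucas et al. [11] give minimax lower bounds under relatedness assumptions. Alon et al. [2] give a realizable lower bound on the number of tasks, and characterize the examples per task needed by empirical minimization. We know of no earlier bound that matches the achievable error on every tree.

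The testing tools above are standard, including the $\chi^2$ calculation for mixtures [8]. The new ingredient is the recursive sharing of a secret across bottlenecks.

#### 4.5.2. Comparison with extremes.

The factor $L^7$ in Theorem 2 cannot be replaced by a constant. The reason is a phenomenon identified in [1, 2]. Take depth two, $\nu=0$, fixed $v$, and tasks with $q=2^{v_1}$ examples each. Suppose $\operatorname{er}(G,P)\ge\epsilon$. By Jensen's inequality, with probability at least $\epsilon^q$, the $i$th member of $G$ has positive loss on the $i$th example of a task for every $i$. This never happens to a space of error zero. So $\mathcal M_0\to0$ as the number of tasks grows, although the width stays bounded.

## 5. Examples

By Lemma 2, $u_w\le U_w\le3L^{2D}u_w$. For fixed $D$ and $v$, Theorem 3 therefore gives the agnostic rate as $u_{\mathbf 1}(T)^{-1/2}$ up to powers of $L$, where $\mathbf 1=(1,\dots,1)$.

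### 5.1. Regular trees and depth two.

Suppose each level-$d$ node has $n_d$ children. A tree embeds exactly when none of its degrees is too large, so
$$U_w(T)=1+\min_d\lfloor n_d/w_d\rfloor.$$
By Theorem 2, excess error $\epsilon$ at capacity $L^7w$ requires
$$1+\frac{n_d}{w_d}\ge\max\Big\{\frac{\nu}{100\epsilon^2},\frac1{10\epsilon}\Big\}\quad\text{for every }d.$$
This bounds from below the number of tasks, of groups, and so on, with no assumption of relatedness. It also shows that Langford's separate condition at each level is needed. For fixed $D$ and $v$, the best regular tree with about $N$ leaves has agnostic rate $N^{-1/(2D)+o(1)}$.

At depth two, list arbitrary task sizes as $x_1\ge x_2\ge\cdots$, followed by zeros. Then
$$u_w(T)=\min_{k\ge1}k\big(1+\lfloor x_{kw_2}/w_1\rfloor\big).$$

### 5.2. Counting does not determine the rate.

**Corollary 1.** *Fix $v$. For every square $n\ge9$, there are depth-three trees $T$ and $T'$ with the same multiset of task sizes, the same number of groups, the same number of tasks per group and the same regular subtrees, such that*
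$$\mathcal M_1(T,v)=n^{-1/2+o(1)},\qquad\mathcal M_1(T',v)=n^{-1/4+o(1)}.$$

*Proof.* Put $m=\sqrt n$. Consider four kinds of group, each with $n$ tasks in nonincreasing order of size. The last column follows from (2).

| group | size of task $i\le m$ | size of task $i>m$ | $u_{\mathbf 1}$ |
|---|---|---|---|
| I | $\lfloor n/i\rfloor$ | $\lfloor n/i\rfloor$ | $n+1$ |
| II | $m$ | $1$ | $m+1$ |
| III | $\lfloor n/i\rfloor$ | $1$ | $2m+2$ |
| IV | $m$ | $\lfloor n/i\rfloor$ | $m+1$ |

Give $T$ exactly $n$ groups of each of kinds I and II. Give $T'$ exactly $n$ groups of each of kinds III and IV.

For every $i$, the sizes of the $i$th tasks of the groups form the same multiset in both trees. The task sizes therefore agree. A group contains $i$ tasks of size $x$ exactly when its $i$th task has size at least $x$, so the regular subtrees agree too.

However, (2) gives $u_{\mathbf 1}(T)=n+1$ and $u_{\mathbf 1}(T')=2m+2$. Since $N=O(n^2\log n)$, Theorem 3 gives the rates. □

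Kinds III and IV are the two kinds of language in Section 1.1.

### 5.3. Power-law taxonomies.

Give the root $M$ children. Give every other non-leaf node an independent number $\xi$ of children, where $\Pr(\xi\ge k)=k^{-\alpha}$ for integers $k\ge1$.

**Corollary 2.** *Fix $D\ge2$, $v$ and $\alpha>0$. As $M\to\infty$, in probability,*
$$\mathcal M_1(T,v)=N^{-\frac12\min(\alpha,1/\alpha)^{D-1}+o(1)}.$$

*Proof.* A sum of $q$ independent copies of $\xi$ is $q^{\max(1,1/\alpha)+o(1)}$ in probability. Hence
$$N=M^{\max(1,1/\alpha)^{D-1}+o(1)}.$$
Set every $w_d$ equal to $W=\lceil\log^2M\rceil$. By Lemma 2 and Theorem 3, it suffices to show that
$$u_w(T)=M^{\max(1,\alpha)^{-(D-1)}+o(1)}.\tag{9}$$

First let $\alpha\ge1$. We claim that a node at level $1\le d<D$ satisfies
$$\Pr(u_w\ge x)=x^{-\alpha^d}M^{o(1)},$$
uniformly for $1\le x\le M+1$. For $d=1$ this follows from $u_w=\lfloor\xi/W\rfloor+1$.

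Suppose the claim holds for the children of a node, with exponent $\beta\ge1$. Let there be $q$ children, and let $1<x\le M+1$. The node has $u_w\ge x$ exactly when, for each integer $k<x$, at least $kW$ children have $u_w\ge x/k$. This count is binomial with mean $q(k/x)^\beta M^{o(1)}$. So there is a factor $A=M^{o(1)}$ with the following two properties.

- If $q\ge Ax^\beta$, each mean is at least $2kW$. By Chernoff's bound, $u_w<x$ has probability at most $\sum_{k\ge1}e^{-kW/4}$.
- If $q\le x^\beta/A$, the mean for $k=1$ is at most $1/2$. Then $u_w\ge x$ has probability at most $2^{-W}$.

Both exceptional probabilities decay faster than any power of $M$. Taking $q=\xi$ proves the claim with exponent $\alpha\beta$. Taking $q=M$, and using $u_w(T)\le M+1$, proves (9).

For $\alpha<1$, the tree can be coupled to contain the tree for $\alpha=1$. Since $u_w$ is monotone under embedding and is at most $M+1$, (9) holds again. □

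With lighter tails than Zipf's law, there are too few large nodes. With heavier tails, most examples are spent on a few nodes. In both cases the exponent decays geometrically with the depth.

### 5.4. Deep neural nets.

Consider a net whose stages are fixed in order from the input to the output. Suppose the stage chosen at level $d$ has $W_d$ weights in $[-1,1]$, and the loss is $C$-Lipschitz in the maximum norm of the weights, with $C\ge1$.

Rounding to a grid of spacing $1/(CN)$ changes every loss by at most $1/N$. The same then holds for every value of $\operatorname{er}$ and $R$, defined with infima. Theorem 1 thus applies with $v_d=O(W_d\log(2CN))$, with $\min(1,\nu+1/N)$ in place of $\nu$, and with an additional error of $2/N$.

The hard space of Section 4 is also a chain of stages, namely the maps $\phi_\theta$. We do not claim the lower bound for any standard architecture.

## 6. Conclusion and Discussion

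For worst-case selection of a bias, and up to the factors stated, the value of a hierarchy is measured by the smallest tree it lacks. This one quantity accounts for unequal sample sizes and gives lower bounds at every level. Since (2) is easy to compute, it also indicates where additional data would help.

Three problems remain open. The first is to find the correct powers of $L$, which we have not optimized. The second is to characterize the rate for an individual family, which may be much easier than the worst family of its capacity. The third concerns learners that may output a larger space, or that need only predict on one task. Our lower bounds do not apply to them, and a different property of the tree may govern their error.

## Appendix A. Notation

| symbol | meaning |
|---|---|
| $T$, $D$, $N$ | the data tree, its depth and its number of leaves |
| $L$ | least power of two that is at least $100(D+\log_2N)$ |
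| $v_d$ | capacity, in bits, of a choice at level $d$ |
| $\operatorname{er}(G,P)$, $R(H,P)$ | error of a choice, and error of the best choice |
| $\mathcal M_\nu(T,v)$ | minimax excess error when $R(H,P)\le\nu$ |
| $g_\nu(n)$ | $\max\{\sqrt{\nu/n},1/n\}$ |
| $U_w$, $u_w$ | the width and its recursive proxy |
| $B$, $\Delta$, $\eta_d$ | base, gap and allowed distance per leaf of a code |

## Appendix B. Proof of Theorem 3

The upper bound follows from Theorem 1 and Lemma 2(c), since $40L^{7D/2}\le L^{5D}$.

For the lower bound, take $\nu=1$, so that $g(n)=n^{-1/2}$ and the bases are irrelevant. We need a version of Lemma 4 that uses only two options.

**Lemma 5.** *Let $\nu=1$ and $w_d=1$. If $H$ is a $c$-hard level-$(d-1)$ space, then a level-$d$ space consisting of two copies of $H$ is $cL^{-6}$-hard.*

*Proof.* New examples are pairs $(z_+,z_-)$. Let $H'=\{G_+,G_-\}$, where $G_\pm$ is $H$ reading $z_\pm$.

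Fix a resolution $n$. For each power of two $k\le n$, let $\Delta_k$ be the gap of the old code of resolution $n/k$, and put
$$\gamma_k=\frac{c}{4\Delta_k\sqrt n}\le\frac1{4\sqrt k}.$$
Allot $L^2$ signs to each such scale $k$. The total number $s$ of signs is even and at most $L^3/50$.

Given $\sigma\in\{\pm1\}^s$, the environment $P_\sigma$ draws a child as follows. It picks an index $i$ uniformly, belonging to scale $k$, say. It draws $y\in\{\pm1\}$ with mean $\gamma_k\sigma_i$. Using the code of resolution $n/k$, it draws coordinate $y$ from $\pi_0$ and coordinate $-y$ independently from $\pi_1$.

The new code takes $\sigma$ uniform subject to a prescribed value of $\prod_i\sigma_i$. The value that gives the smaller expected $R$ represents $b=0$.

**Gap.** For a constant $C$ independent of $\sigma$,
$$\operatorname{er}(G_\pm,P_\sigma)=C\mp\frac{c}{8s\sqrt n}\sum_i\sigma_i,\qquad R(H',P_\sigma)=C-\frac c{8s\sqrt n}\Big|\sum_i\sigma_i\Big|.$$
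For even $x$, we have $(|x+2|+|x-2|-2|x|)/4=\mathbf 1[x=0]$. For independent uniform signs, averaging over the first two gives
$$\Big|\,\mathbb E\Big[\Big|\sum_i\sigma_i\Big|\prod_i\sigma_i\Big]\Big|=\Pr\Big[\sum_{i\ge3}\sigma_i=0\Big]\in[1/s,\,1].$$
Here we used that $\prod_{i\ge3}\sigma_i$ is constant on the event shown, and that 0 is the most likely value of the sum. The gap is this quantity times $c/(4s\sqrt n)$. It lies between $cL^{-6}n^{-1/2}$ and $n^{-1/2}$.

**Hiding.** Let $u_w(T')\le n$, and let $k$ be a bottleneck. Fewer than $2k$ children are strong. As in Lemma 4, let weak children that choose scale $k$ draw both coordinates from $\pi_0$. This changes each sample law by at most $\eta_{d-1}|T'|$.

Condition on the indices chosen by all children and on the signs at the other scales. Their law does not depend on $b$. The sample now depends on $b$ only through the values $y$ of the strong children at scale $k$.

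For an index $i$ of scale $k$, let $\lambda_i^\pm$ be the law of its values $y$ when $\sigma_i=\pm1$. There are at most $2k$ of them, and each contributes at most $4\gamma_k^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives
$$\operatorname{TV}(\lambda_i^+,\lambda_i^-)\le2\gamma_k\sqrt k\le1/2.\tag{10}$$
The laws for the two values of $b$ differ by the signed measure
$$\pm2^{1-L^2}\bigotimes_i(\lambda_i^+-\lambda_i^-).$$
Their distance is therefore the product of the distances in (10), which is at most $2^{-L^2}$. This is the XOR lemma of Sahai and Vadhan [13]. The total distance is at most $2\eta_{d-1}|T'|+2^{-L^2}\le\eta_d|T'|$. □

We now finish the proof of Theorem 3. Call level $d$ *large* if $v_d\ge L^7$. Put $w_d=\lfloor v_d/L^7\rfloor$ at large levels, and $w_d=1$ at the others. Then $v\le2L^7w$, so Lemma 2 gives
$$u_w(T)\le(2L^7)^DU_v(T).$$

Build levels $1,\dots,D-1$, using Lemma 4 at large levels and Lemma 5 at the others. This respects the capacities and gives a $c$-hard space with $c=L^{-6(D-1)}$. Let $n$ be the least power of two with $n\ge u_w(T)$.

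If level $D$ is large, apply Lemma 4 once more and use two copies, as in Theorem 2. Every learner has expected excess error at least $c(1-1/L)^2/(4\sqrt n)$.

Otherwise, use the space of Lemma 5 with a single uniformly random sign, allotted to a bottleneck $k$ of $T$. The errors of $G_+$ and $G_-$ differ by $c/(4\sqrt n)$, and the sign determines which is better. By (5), (10) and the same modification of weak children, the two sample laws are within
$$1/2+2\eta_{D-1}N\le3/4.$$
Every learner errs with probability at least $1/8$, and so has expected excess error at least $c/(32\sqrt n)$.

In both cases, since $L\ge128$,
$$\mathcal M_1(T,v)\ge\frac{L^{-6D}}{4\sqrt n}\ge\frac{L^{-6D}}{4\sqrt{2(2L^7)^DU_v(T)}}\ge L^{-10D}\,U_v(T)^{-1/2}.\qquad\square$$
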